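# A Short Proof of Noise Stability for Convex Constant Modulus Equalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maričić, Luo, and Davidson showed that the expected error of their semidefinite programming (SDP) blind equalizer decays exponentially with the signal-to-noise ratio (SNR) in decibels. Their analysis assumes that the noise-free block can be perfectly equalized, and that post-processing returns a bounded vector in a correctly thresholded eigenspace of the SDP solution. We give a short, self-contained proof under the same assumptions. For real channels, the case they work out, the proof uses only linear algebra and compactness, and it improves the bound to $O(10^{-\mathrm{SNR}/20})$. For complex channels, one further elementary lemma gives $O(10^{-\theta\,\mathrm{SNR}/20})$ for some $\theta>0$. As in the original result, the constants depend on the noise-free data.**

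***Index Terms*—Blind equalization, constant modulus, error bounds, semidefinite programming.**

## I. Introduction

A constant modulus (CM) receiver removes channel distortion without a training sequence, by minimizing a quartic function of the equalizer taps [2]. This function is not convex. Maričić, Luo, and Davidson [1] therefore replaced its minimization by an SDP, using the matrix description of sums of squares [3], and recovered an equalizer from the approximate null space of the optimal matrix. Their main performance result is that, for an equalizer with $n$ taps, the distance $\Delta$ from this output to the nearest noise-free optimum satisfies

$$E\{\Delta\}=O\left(\left\{10^{-\mathrm{SNR}/5}+10^{-\mathrm{SNR}/20}\right\}^{\beta\,2^{-(n^2+3n)/2}}\right) \tag{1.1}$$

for some unspecified $\beta\in(0,1]$. They derive (1.1) for real channels and remark that complex channels can be treated similarly.

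That derivation rests on two general theorems. An error bound for linear matrix inequalities [4], proved by facial reduction, controls the motion of the optimal matrix. An error bound for analytic systems [5], which comes from the Łojasiewicz inequality, then controls the equalizer. We know of no later proof of (1.1). The follow-up papers [6] and [7] modify or generalize the algorithm. The noise analyses in [8] and [9] concern minimizers of the CM cost, and [10] gives conditions under which a perturbed SDP relaxation remains exact.

In this paper, we prove (1.1) without invoking either theorem. The main observation is that thresholding the eigenvalues at level $\gamma$ contributes an error proportional to $\sqrt\gamma\,\Delta$. For real channels, this term can be absorbed into $\Delta$ once $\gamma$ falls below a constant, so no convergence rate for the optimal matrix is needed. This has two advantages besides brevity: the outer exponent in (1.1) becomes 1, and small fixed thresholds are covered.

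Section II describes the model, and Section III recalls the algorithm and the assumptions of [1]. Section IV proves the result for real channels. Section V treats complex channels and is not needed for the real case. Examples and conclusions follow in Sections VI and VII.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\mathrm{dist}$ is the associated distance. The superscripts $T$ and $H$ denote the transpose and the conjugate transpose. We write $\mathbf G\succeq\mathbf 0$ if $\mathbf G$ is Hermitian positive semidefinite.

## II. Blind CM Equalization

The receiver observes $n$-dimensional snapshots $\mathbf x_k=\mathbf d_k+\mathbf v_k$, $1\le k\le N$. The noise-free snapshots $\mathbf d_k$ are fixed. The entries of $\mathbf v_k$ are zero-mean Gaussian with variance at most $\sigma^2=10^{-\mathrm{SNR}/10}$. We need neither independence nor shift structure, so both baud spaced and fractionally spaced equalizers are included. In the *real case*, all vectors and matrices are real.

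The CM costs with and without noise are

$$f(\mathbf w)=\frac1N\sum_{k=1}^N\left(|\mathbf w^H\mathbf x_k|^2-1\right)^2,\qquad f_0(\mathbf w)=\frac1N\sum_{k=1}^N\left(|\mathbf w^H\mathbf d_k|^2-1\right)^2 .$$

As in [1], we assume throughout that perfect equalization is possible without noise, i.e., that **$f_0$ has a zero**.

We measure the perturbation by

$$\eta=\Big(\frac1N\sum_{k=1}^N\|\mathbf x_k\mathbf x_k^H-\mathbf d_k\mathbf d_k^H\|^2\Big)^{1/2}.$$

The triangle inequality in $\mathbb R^N$ gives

$$\left|\sqrt{f(\mathbf w)}-\sqrt{f_0(\mathbf w)}\right|\le\eta\,\|\mathbf w\|^2\quad\text{for all }\mathbf w. \tag{2.1}$$

We also have $\|\mathbf x_k\mathbf x_k^H-\mathbf d_k\mathbf d_k^H\|\le2\|\mathbf d_k\|\|\mathbf v_k\|+\|\mathbf v_k\|^2$, while $E\|\mathbf v_k\|^2\le n\sigma^2$ and $E\|\mathbf v_k\|^4\le3n^2\sigma^4$. Minkowski's inequality therefore yields

$$E\{\eta\}\le\left(E\{\eta^2\}\right)^{1/2}\le2\sigma\Big(\frac nN\sum_{k=1}^N\|\mathbf d_k\|^2\Big)^{1/2}+\sqrt3\,n\sigma^2. \tag{2.2}$$

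## III. Convex Reformulation

### A. SDP Formulation

Let $\bar{\mathbf w}$ be the vector of all monomials of degree at most two in the entries of $\mathbf w$ and, in the complex case, their conjugates. Let $m$ be its length. The map $\mathbf w\mapsto\bar{\mathbf w}$ is Lipschitz on bounded sets, and $\|\mathbf w\|\le\|\bar{\mathbf w}\|$. The SDP of [1] is

$$\begin{aligned}&\text{maximize}&&\tau\\&\text{subject to}&&f(\mathbf w)-\tau=\bar{\mathbf w}^H\mathbf G\bar{\mathbf w}\ \text{ for all }\mathbf w,\qquad\mathbf G\succeq\mathbf 0.\end{aligned} \tag{3.1}$$

The following facts are standard.

*Proposition III.1:* Problem (3.1) has an optimal solution. Every optimal solution satisfies

$$0\le\tau\le\inf f,\qquad\operatorname{tr}\mathbf G\le c_n\max_{\|\mathbf w\|\le1}f(\mathbf w), \tag{3.2}$$

where $c_n$ depends only on $n$.

*Proof:* Write $|\mathbf w^H\mathbf x_k|^2-1=\mathbf q_k^H\bar{\mathbf w}$. Then $\tau=0$ is feasible with $\mathbf G=N^{-1}\sum_k\mathbf q_k\mathbf q_k^H$, so we may restrict attention to $\tau\ge0$. The constraint $\mathbf G\succeq\mathbf 0$ forces $\tau\le\inf f$.

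Let $\mathbf M$ be the average of $\bar{\mathbf w}\bar{\mathbf w}^H$ over the ball $\|\mathbf w\|\le1$. It is positive definite because the monomials are linearly independent. Averaging the constraint gives

$$\lambda_{\min}(\mathbf M)\operatorname{tr}\mathbf G\le\operatorname{tr}(\mathbf G\mathbf M)\le\max_{\|\mathbf w\|\le1}f(\mathbf w).$$

The feasible points with $\tau\ge0$ thus form a compact set, and the optimum is attained. Q.E.D.

In particular, the noise-free optimal value is zero, and the noise-free optimal matrices form the set

$$\mathcal G_0=\{\mathbf G\succeq\mathbf 0\mid\bar{\mathbf w}^H\mathbf G\bar{\mathbf w}=f_0(\mathbf w)\text{ for all }\mathbf w\}.$$

For each of these matrices, the monomial vectors in its null space are exactly the elements of

$$\mathcal S=\{\bar{\mathbf w}\mid f_0(\mathbf w)=0\}.$$

This closed set is the set of optimal noise-free equalizers in [1, (4.11)]. The error in (1.1) is $\Delta=\mathrm{dist}(\bar{\mathbf w},\mathcal S)$.

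### B. Post-Processing

Let $(\tau,\mathbf G)$ be any optimal solution of (3.1). The algorithm selects a threshold $\gamma\ge0$ and computes an equalizer $\mathbf w$ by alternating projections. Our assumptions on this output involve fixed constants $\rho,K,a>0$.

- **(A1)** The vector $\bar{\mathbf w}$ lies in the span of the eigenvectors of $\mathbf G$ with eigenvalues at most $\gamma$.
- **(A2)** $\|\bar{\mathbf w}\|\le\rho$.
- **(A3)** If $\eta\le1$, then $\gamma\le K\left[\mathrm{dist}(\mathbf G,\mathcal G_0)+\eta^a\right]$.

Assumptions (A1) and (A2) are those used in [1, (4.14) and (4.15)]. Immediately afterward, [1] assumes that $\gamma=O(\|\mathbf G-\bar{\mathbf G}\|)$, where $\bar{\mathbf G}\in\mathcal G_0$ is the matrix of which $\mathbf G$ is a perturbation. The first term in (A3) covers the choice of $\bar{\mathbf G}$ nearest to $\mathbf G$. The second term, with $a=2^{-(m-1)}$, covers any pair that obeys the estimate [1, (4.6)], because by (2.1) the coefficients of $f-f_0$ are $O(\eta)$ when $\eta\le1$. Thus (A3) asks no more than [1] does.

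After enlarging $\rho$ if necessary, we may assume that $\mathcal S$ contains a vector of norm at most $\rho$. Let $\bar{\mathbf w}_0$ be a point of $\mathcal S$ nearest to $\bar{\mathbf w}$. Then (A2), (2.1), and (3.2) give

$$\Delta\le2\rho,\qquad\|\bar{\mathbf w}_0\|\le3\rho,\qquad\sqrt\tau\le\sqrt{f(\mathbf w_0)}\le9\rho^2\eta. \tag{3.3}$$

## IV. Performance Analysis

We begin with the effect of the threshold. This step is valid in both the real and the complex case.

*Lemma IV.1:* Under (A1) and (A2),

$$\sqrt{f_0(\mathbf w)}\le10\rho^2\eta+\sqrt\gamma\,\Delta. \tag{4.1}$$

*Proof:* Let $\mathbf B=\mathbf G^{1/2}$, and let $\mathbf P$ be the orthogonal projector onto the span in (A1). Then $\mathbf P\bar{\mathbf w}=\bar{\mathbf w}$, $\mathbf P\mathbf B=\mathbf B\mathbf P$, and $\|\mathbf B\mathbf P\|\le\sqrt\gamma$. Hence

$$\|\mathbf B\bar{\mathbf w}\|=\|\mathbf P\mathbf B\bar{\mathbf w}_0+\mathbf B\mathbf P(\bar{\mathbf w}-\bar{\mathbf w}_0)\|\le\|\mathbf B\bar{\mathbf w}_0\|+\sqrt\gamma\,\Delta.$$

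By (3.1), $f(\mathbf w)=\tau+\|\mathbf B\bar{\mathbf w}\|^2$, and likewise for $\mathbf w_0$. Since $\tau\ge0$, the function $s\mapsto\sqrt{\tau+s^2}$ is increasing and 1-Lipschitz for $s\ge0$. Therefore

$$\sqrt{f(\mathbf w)}\le\sqrt{f(\mathbf w_0)}+\sqrt\gamma\,\Delta.$$

Now apply (2.1) on the left and (3.3) on the right. Q.E.D.

Next, we bound $\Delta$ by the left-hand side of (4.1). In the real case, fixing the signs of the outputs makes the CM equations linear. This device is familiar from real phase retrieval [11], [12].

*Lemma IV.2:* In the real case, there is a constant $\kappa=\kappa(f_0,\rho)>0$ such that

$$\mathrm{dist}(\bar{\mathbf w},\mathcal S)\le\kappa\sqrt{f_0(\mathbf w)}\quad\text{whenever }\|\bar{\mathbf w}\|\le\rho. \tag{4.2}$$

*Proof:* Let $\mathbf D$ be the matrix with rows $\mathbf d_k^T$, and let $\mathbf s\in\{\pm1\}^N$ be a sign vector nearest to $\mathbf D\mathbf w$. Since $\big||y|-1\big|\le|y^2-1|$ for real $y$,

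$$\|\mathbf D\mathbf w-\mathbf s\|\le\sqrt{Nf_0(\mathbf w)}.$$

If $\mathbf s$ is in the range of $\mathbf D$, put $\mathbf w'=\mathbf w-\mathbf D^+(\mathbf D\mathbf w-\mathbf s)$, where $\mathbf D^+$ is the pseudoinverse. Then $\mathbf D\mathbf w'=\mathbf s$, so $f_0(\mathbf w')=0$, and $\|\mathbf w-\mathbf w'\|\le\|\mathbf D^+\|\sqrt{Nf_0(\mathbf w)}$. Both vectors lie in a fixed bounded set, on which the monomial map is Lipschitz. This gives (4.2).

Otherwise, $\sqrt{Nf_0(\mathbf w)}\ge\delta$, where $\delta>0$ is the least distance from the range of $\mathbf D$ to a sign vector outside it. In this case $\mathrm{dist}(\bar{\mathbf w},\mathcal S)\le2\rho\le(2\rho/\delta)\sqrt{Nf_0(\mathbf w)}$. Q.E.D.

We now combine the two lemmas, in the way that quadratic growth is customarily used in perturbation analysis [13].

*Theorem IV.1:* In the real case, suppose that $f_0$ has a zero and that (A1)–(A3) hold. Then

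$$\Delta\le C\eta\qquad\text{and}\qquad E\{\Delta\}\le C'\min\{1,10^{-\mathrm{SNR}/20}\}, \tag{4.3}$$

where $C$ and $C'$ depend only on $f_0,\rho,K$, and $a$. In particular, (1.1) holds with $\beta=1$. The same conclusions hold if (A3) is replaced by $\gamma\le1/(4\kappa^2)$.

*Proof:* By (4.1) and (4.2), $\Delta\le10\kappa\rho^2\eta+\kappa\sqrt\gamma\,\Delta$. Hence

$$\Delta\le20\kappa\rho^2\eta\quad\text{whenever }\gamma\le1/(4\kappa^2). \tag{4.4}$$

We claim that (A3) forces $\gamma\le1/(4\kappa^2)$ for all $\eta$ below some $\eta_0>0$. Consider any sequence of instances with $\eta\to0$. Then $f\to f_0$ by (2.1), $\tau\to0$ by (3.3), and the matrices $\mathbf G$ are bounded by (3.2). Passing to the limit in (3.1) shows that all their cluster points lie in $\mathcal G_0$. Thus $\mathrm{dist}(\mathbf G,\mathcal G_0)\to0$ and $\gamma\to0$, which proves the claim.

For $\eta<\eta_0$ we may therefore use (4.4), and for $\eta\ge\eta_0$ we have $\Delta\le2\rho\eta/\eta_0$. This proves $\Delta\le C\eta$.

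The bound on $E\{\Delta\}$ follows from (2.2) if $\sigma\le1$, and from $\Delta\le2\rho$ otherwise. It implies (1.1) because $\min\{1,\sigma\}\le(\sigma^4+\sigma)^c$ for every $c\in(0,1]$. Q.E.D.

The first bound in (4.3) holds for each noise realization. If (A1)–(A3) hold only on some event, the second bound therefore holds for $\Delta$ times the indicator of that event.

The bound can also be averaged over the transmitted symbols. With a finite alphabet and a finite impulse response channel, only finitely many noise-free blocks of length $N$ occur. If each can be perfectly equalized and the noise is independent of the symbols, we take the largest of the resulting constants.

## V. Complex-Valued Channels

Only Lemma IV.2 used the assumption of real data. Its replacement in the complex case is the classical inequality of Hörmander [14] and Łojasiewicz [15]. This inequality is usually obtained from semialgebraic geometry [16, Cor. 2.6.7] or from resolution of singularities [17], and quoting it would conceal the main difficulty. We prove it here by applying a dimension count to the Moreau envelope [18].

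We have not seen this proof elsewhere. Related ideas are the use of algebraic dependence for the effective Nullstellensatz [19] and the polynomial equation satisfied by the distance to a variety [20].

*Lemma V.1:* Let $F\ge0$ be a polynomial on $\mathbb R^q$ with nonempty zero set $Z$, and let $\Omega\subset\mathbb R^q$ be bounded. There exist $C>0$ and an integer $\ell\ge2$ such that

$$\mathrm{dist}(\mathbf z,Z)^\ell\le C\,F(\mathbf z)\quad\text{for all }\mathbf z\in\Omega. \tag{5.1}$$

*Proof:* For $t>0$, define

$$\phi(\mathbf z,t)=\min_{\mathbf y\in\mathbb R^q}\left\{\|\mathbf z-\mathbf y\|^2+tF(\mathbf y)\right\}.$$

This function is concave, hence continuous, in $t$, and $0\le\phi(\mathbf z,t)\le\mathrm{dist}(\mathbf z,Z)^2$. As $t\to\infty$, the minimizers remain bounded and their cluster points lie in $Z$. Therefore $\phi(\mathbf z,t)\to\mathrm{dist}(\mathbf z,Z)^2$.

At a minimizer $\mathbf y$, we have

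$$\mathbf z=\mathbf y+\tfrac t2\nabla F(\mathbf y),\qquad\phi=\tfrac{t^2}4\|\nabla F(\mathbf y)\|^2+tF(\mathbf y).$$

So the $q+2$ quantities $(\mathbf z,\phi,t)$ are given by fixed polynomials in the $q+1$ variables $(\mathbf y,t)$. The $\binom{L+q+2}{q+2}$ monomials of degree at most $L$ in these polynomials lie in a space of dimension $O(L^{q+1})$, so they are linearly dependent for large $L$. Hence there is a nonzero polynomial $R$ with $R(\mathbf z,\phi(\mathbf z,t),t)=0$ for all $\mathbf z$ and all $t>0$.

Let $Q(\mathbf z,u)\not\equiv0$ be the coefficient of the highest power of $t$ in $R(\mathbf z,u,t)$. For $\mathbf z$ in any fixed bounded set, $\phi$ is bounded, and so

$$|Q(\mathbf z,\phi(\mathbf z,t))|\le C_1/t\quad\text{for all }t>0. \tag{5.2}$$

Indeed, for $t\ge1$ we divide the relation $R=0$ by that power of $t$, and for $t<1$ we use the boundedness of the left-hand side.

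Now fix $\mathbf z_0\in\Omega\setminus Z$. Write $\mathrm{dist}(\mathbf z_0,Z)=3r$, and set $T=r^2/F(\mathbf z_0)$. If $\|\mathbf z-\mathbf z_0\|\le r$, the choice $\mathbf y=\mathbf z_0$ gives $\phi(\mathbf z,T)\le2r^2$, whereas $\lim_{t\to\infty}\phi(\mathbf z,t)\ge4r^2$. Every value in $[2r^2,3r^2]$ is therefore taken by $\phi(\mathbf z,t)$ at some $t\ge T$. All such $\mathbf z$ lie in a bounded set independent of $\mathbf z_0$, so (5.2) gives

$$|Q(\mathbf z_0+r\boldsymbol\xi,\,r^2s)|\le C_1F(\mathbf z_0)/r^2\quad\text{for }\|\boldsymbol\xi\|\le1,\ 2\le s\le3. \tag{5.3}$$

Let $c\,\mathbf z^{\alpha}u^j$, with $c\ne0$, be a term of $Q$ of highest total degree. The coefficient of $\boldsymbol\xi^\alpha s^j$ in $Q(\mathbf z_0+r\boldsymbol\xi,r^2s)$ is then $c\,r^{|\alpha|+2j}$. The supremum over the fixed region in (5.3) is a norm on the finite-dimensional space of polynomials in $(\boldsymbol\xi,s)$ of degree at most $\deg Q$, so it bounds every coefficient up to a constant. Thus $|c|\,r^{|\alpha|+2j}\le C_2F(\mathbf z_0)/r^2$, which is (5.1) with $\ell=|\alpha|+2j+2$. Q.E.D.

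We now follow the two-stage plan of [1], first bounding the matrix error and then the equalizer error. Factoring $\mathbf G$ lets Lemma V.1 serve for both stages.

*Theorem V.1:* In the complex case, suppose that $f_0$ has a zero and that (A1)–(A3) hold. Then

$$\Delta\le C\eta^\theta\qquad\text{and}\qquad E\{\Delta\}\le C'\min\{1,10^{-\theta\,\mathrm{SNR}/20}\}, \tag{5.4}$$

where $\theta\in(0,1]$, $C$, and $C'$ depend only on $f_0,\rho,K$, and $a$. In particular, (1.1) holds with $\beta=\theta$.

*Proof:* Since $\Delta\le2\rho$, it suffices to prove the first bound for $\eta\le1$. For $\mathbf B\in\mathbb C^{m\times m}$, let

$$F(\mathbf B)=\int_{\|\mathbf u\|\le1}\left(\|\mathbf B\bar{\mathbf u}\|^2-f_0(\mathbf u)\right)^2d\mathbf u.$$

This is a polynomial in the real and imaginary parts of the entries of $\mathbf B$. It vanishes exactly when $\mathbf B^H\mathbf B\in\mathcal G_0$.

The matrix $\mathbf B=\mathbf G^{1/2}$ is bounded by (3.2). For this matrix, the integrand is $(f-f_0-\tau)^2$, which is $O(\eta^2)$ by (2.1) and (3.3). Lemma V.1 provides a zero $\mathbf B_0$ of $F$ with $\|\mathbf B-\mathbf B_0\|=O(\eta^{2/\ell})$. Hence

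$$\mathrm{dist}(\mathbf G,\mathcal G_0)\le\|\mathbf B^H\mathbf B-\mathbf B_0^H\mathbf B_0\|=O(\eta^{2/\ell}).$$

By (A3), $\gamma=O(\eta^b)$ with $b=\min\{a,2/\ell\}$, and (4.1) gives $f_0(\mathbf w)=O(\eta^b)$.

Now apply Lemma V.1 to $f_0$ on $\mathbb C^n=\mathbb R^{2n}$, with exponent $\ell'$. Since the monomial map is Lipschitz on bounded sets, $\Delta=O(\eta^\theta)$ with $\theta=b/\ell'$. The remaining claims follow as in Theorem IV.1, using Jensen's inequality $E\{\eta^\theta\}\le(E\{\eta\})^\theta$. Q.E.D.

## VI. Examples

The following examples are not used in the proofs. In the first two, $\mathbf w$ is a zero of $f$. Then $\tau=0$ and $\mathbf G\bar{\mathbf w}=\mathbf 0$, so (A1) and (A3) hold with $\gamma=0$.

### A. Sharpness in the Real Case

Take $n=N=1$ and $x_1=1+v$, where $v$ has variance $\sigma^2$. On the event $|v|\le1/2$, the equalizer $w=1/(1+v)$ satisfies (A2) with $\rho=5$, and $\Delta\ge|w-1|\ge2|v|/3$. This event contributes at least a constant multiple of $\sigma$ to the expected error as $\sigma\to0$. The linear dependence on the noise in Theorem IV.1 is therefore best possible.

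### B. Loss of the Linear Bound in the Complex Case

Take $\mathbf d_1=(1,0)^T$, $\mathbf d_2=(0,1)^T$, and $\mathbf d_3=(1/2,1/2)^T$. Every zero of $f_0$ has $w_1=w_2$. For small $\psi>0$, perturb only the third snapshot, to $\mathbf x_3=\mathbf d_3/\cos\psi$. Then $\eta=O(\psi^2)$, but $\mathbf w=(e^{i\psi},e^{-i\psi})^T$ is a zero of $f$ with $\Delta\ge\sqrt2\sin\psi$. For this block, the first bound in (5.4) requires $\theta\le1/2$.

### C. Choice of the Noise-Free Matrix

The intermediate estimate [1, (4.5)] is stated for an arbitrary fixed noise-free optimal matrix. In general, not every such matrix is approached by noisy optima. This is why (A3) uses the distance to the set $\mathcal G_0$.

Consider the real case with $n=N=3$ and $\mathbf d_k=(1,k-2,0)^T$. Put $g_1=w_1^2-1$, $g_2=w_1w_2$, and $g_3=w_2^2$. The identity $g_1g_3-g_2^2+w_2^2=0$ gives

$$3f_0=\left(3g_1^2+\tfrac92g_1g_3+2g_3^2\right)+\tfrac{15}2g_2^2+\tfrac12w_2^2.$$

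The form in parentheses is positive definite. Hence some matrix in $\mathcal G_0$ has diagonal entry $1/6$ at the monomial $w_2$.

With independent noise entries of variance $\sigma^2>0$, the vectors $\mathbf x_k$ are almost surely linearly independent. Then $\tau=0$, and the zeros of $f$ are the eight solutions of $\mathbf x_k^T\mathbf w=\pm1$, $k=1,2,3$. These points span $\mathbb R^3$ and occur in opposite pairs. Each quadratic in a sum-of-squares representation of $f$ vanishes on them, and so has no linear part. Every noisy optimal matrix therefore has diagonal entry $0$ at the monomial $w_2$.

## VII. Conclusion

For real channels, the performance bound of [1] follows from a spectral projection inequality, a choice of signs, and compactness. The resulting error is linear in the noise amplitude. For complex channels, a dimension count supplies the one additional estimate.

As in [1], we have assumed perfect noise-free equalization and a successful post-processing step. We have not shown that the alternating projections always produce a vector satisfying (A1) and (A2). It would be useful to find conditions on the channel that guarantee this.
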